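# Lexicographic Contraction in Dynamic Preference Logic: No Recursive Axiomatisation Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lexicographic contraction is a standard policy for iterated belief change. Souza, Vieira and Moreira gave sound axioms for it in Dynamic Preference Logic and left completeness open. We show that its logic, with an infinite supply of propositional letters, is not recursively enumerable. This holds over finite systems of spheres, and over all well-founded preference models when infinite degrees are measured by ordinals. Over finite systems of spheres, validity is $\Pi^0_1$-complete already for Boolean combinations of statements about conditional beliefs after at most two contractions, whereas it is decidable for one contraction. We also identify the cause. Consider the operators that interleave the spheres of the input and of its negation by a fixed Presburger-definable schedule. Over finite systems of spheres, the logic of such an operator is decidable if the schedule has finitely many ties, and $\Pi^0_1$-complete otherwise.

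## 1. Introduction

The theory of Belief Change describes how an agent should acquire and give up beliefs. In the AGM tradition [1], her epistemic state is commonly represented by a plausibility order on possible worlds [2], and a policy for iterated change is a way of transforming this order [3].

Segerberg [4] proposed treating belief changes as modalities, so that their laws can be derived inside a logic. In Dynamic Preference Logic (DPL), complete proof systems are usually obtained from reduction axioms [5, 6, 7, 8]. This technique applies when the new order is defined from the old one by a suitable program of Propositional Dynamic Logic (PDL).

Lexicographic contraction [9, 10] falls outside its scope, because it compares worlds by the lengths of the chains below them. Souza [11] axiomatised it under a fixed finite bound on these lengths. Souza, Vieira and Moreira [12] then developed a method for deriving axioms from postulates, which also reaches operators of this kind. It gives an infinite family of sound axioms for lexicographic contraction, with no bound on chains. They left open whether the systems produced by their method are always complete.

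We show that no effective method produces a complete system for lexicographic contraction. Our contributions are the following.

1. Over finite systems of spheres, validity for lexicographic contraction is $\Pi^0_1$-complete, already for statements about conditional beliefs after two contractions (Theorem 14). Hardness holds for a broad class of operators, which includes the STQ-lexicographic contraction of Booth and Chandler [13].
2. The logic of lexicographic contraction is not recursively enumerable over any class of well-founded preference models that contains the finite systems of spheres (Theorem 15). Infinite degrees may be measured by ordinals or all identified.
3. For degree-based operators with Presburger-definable schedules, the logic of finite systems of spheres is recursively axiomatisable exactly when the schedule has finitely many ties, and it is then decidable (Theorem 17).

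The first result can be stated without modal logic. No algorithm decides whether lexicographic contraction satisfies a proposed two-step postulate in all finite propositional languages (Corollary 16).

The idea of the proof is as follows. A first contraction lays two sequences of spheres side by side and merges those with the same number. A second contraction counts the merged spheres, which reveals whether the two sequences agreed at every position. This tests the equality of arbitrarily long words, and such tests suffice to describe computations.

Section 2 presents the operators and Section 3 recalls DPL. Section 4 contains our results. Section 5 discusses related work and Section 6 concludes. All proofs are given in the Appendix.

## 2. Preliminaries

Fix a countably infinite set $P$ of letters, and let $\mathcal L_0$ be the propositional language over $P$.

**Definition 1.** A *preference model* is a tuple $M=\langle W,\leq,v\rangle$, where $W\neq\emptyset$, the relation $\leq$ is a preorder on $W$ whose strict part $<$ is well-founded, and $v:P\to 2^W$. It is a *Grove model*, or system of spheres, if $\leq$ is total. We write $\mathfrak G$ for the class of finite Grove models.

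Lower worlds are more plausible. Worlds $w,w'$ are *tied* if $w\leq w'\leq w$. The classes of tied worlds in a Grove model are its *levels*, numbered upwards from $0$. For $X\in\mathcal L_0$, an *$X$-level* is a level containing some $X$-world. We write $\ell(X)$ for the number of the lowest $X$-level, with $\ell(X)=\infty$ if there is none. A formula is *believed* if it holds throughout level $0$.

A *dynamic operator* $\star$ maps a model $M$ and an input $\varphi\in\mathcal L_0$ to a model $\star(M,\varphi)=\langle W,\leq_{\star\varphi},v\rangle$. It is *extensional* if $\leq_{\star\varphi}$ depends only on $W$, $\leq$ and the set $[\![\varphi]\!]$ of $\varphi$-worlds. We call $[\![\varphi]\!]$ and $[\![\neg\varphi]\!]$ the two *sides*. The first two postulates of Darwiche and Pearl [3] preserve the order on each side.

- **(DP1)** The relations $\leq$ and $\leq_{\star\varphi}$ agree on $[\![\varphi]\!]$.
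- **(DP2)** The relations $\leq$ and $\leq_{\star\varphi}$ agree on $[\![\neg\varphi]\!]$.

### 2.1. Iterated Belief Contraction

**Definition 2.** The *degree* of a world $w$ with respect to $\varphi$ is the ordinal
$$\deg_\varphi(w)=\sup\{\deg_\varphi(w')+1 : w'<w \text{ and } w' \text{ is on the same side as } w\}.$$
*Lexicographic contraction* $\Downarrow$ is given by
$$w\leq_{\Downarrow\varphi}w' \quad\text{iff}\quad \deg_\varphi(w)\leq\deg_\varphi(w').$$

For finite degrees this is the operator of [12]. In a finite Grove model, the degree of a $\varphi$-world is the number of $\varphi$-levels strictly below it.

A well-founded model may contain a world with arbitrarily long chains below it, a case that the definition in [12] does not address. We use ordinals for such worlds. Our results also hold if all infinite degrees are identified, or if these models are excluded.

Booth and Chandler [13] obtain a related operator by combining the prior order with its lexicographic revision by $\neg\varphi$. It is an AGM contraction and satisfies the four iteration postulates of Chopra et al. [14].

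**Definition 3.** For $M\in\mathfrak G$, the *STQ-lexicographic contraction* $\ominus(M,\varphi)$ is computed in rounds $0,1,\dots$. Each round removes the lowest remaining worlds, together with the lowest remaining $\neg\varphi$-worlds if there are any. The worlds removed in round $i$ form the new level $i$.

### 2.2. Degree-Based Operators

Lexicographic contraction places a world according to its side and its degree alone. The next definition allows any fixed way of doing so that respects the order on each side.

**Definition 4.** A *schedule* is a total preorder $\sqsubseteq$ on $\{+,-\}\times\mathbb N$ such that $(+,i)\sqsubset(+,i+1)$ and $(-,i)\sqsubset(-,i+1)$ for all $i$. Its *degree-based operator* on $\mathfrak G$ labels each $\varphi$-world $w$ by $(+,\deg_\varphi(w))$ and each other world $w$ by $(-,\deg_\varphi(w))$. It then orders the worlds by their labels.

A *tie* of the schedule is a pair $(i,j)$ with $(+,i)\sqsubseteq(-,j)\sqsubseteq(+,i)$. The schedule is *Presburger-definable* if the relations $(+,i)\sqsubseteq(-,j)$ and $(-,j)\sqsubseteq(+,i)$ are first-order definable in $(\mathbb N,+,\leq)$.

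The ties of $\Downarrow$ are the pairs $(i,i)$. Lexicographic revision puts every $(+,i)$ strictly below every $(-,j)$ and has no ties.

## 3. Dynamic Preference Logic

We use the language and semantics of [12].

**Definition 5.** The language $\mathcal L_\leq(\star)$ is generated by
$$\xi::=p\mid\neg\xi\mid\xi\wedge\xi\mid A\xi\mid[\leq]\xi\mid[<]\xi\mid[\star\varphi]\xi \qquad(p\in P,\ \varphi\in\mathcal L_0).$$
At a world $w$, the modalities $A$, $[\leq]$ and $[<]$ quantify respectively over all worlds, all $w'\leq w$ and all $w'<w$. Given an operator $\star$, we put $M,w\vDash[\star\varphi]\xi$ iff $\star(M,\varphi),w\vDash\xi$.

The *depth* of a formula is its maximal nesting of dynamic modalities. We write $Log(\mathfrak M,\star)$ for the set of formulas true at all worlds of all models in $\mathfrak M$. A proof system with recursively enumerable sets of axioms and finitary rule instances has a recursively enumerable set of theorems. Hence a $\Pi^0_1$-hard logic has no sound and complete system of this kind.

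Conditional belief is defined by $B(\psi\mid\chi):=A(\chi\wedge[<]\neg\chi\to\psi)$, and plain belief by $B\psi:=B(\psi\mid\top)$.

**Definition 6.** A *conditional sentence* is built from formulas $B(\psi\mid\chi)$, with $\psi,\chi\in\mathcal L_0$, by Boolean connectives and dynamic modalities.

The truth of a conditional sentence does not depend on the world. Two such sentences will be used throughout:
$$X\prec Y:=\neg B(\bot\mid X)\wedge B(\neg Y\mid X\vee Y),$$
$$X\approx Y:=\neg B(\neg X\mid X\vee Y)\wedge\neg B(\neg Y\mid X\vee Y).$$
In a Grove model, the first says that $\ell(X)<\ell(Y)$ and the second that $\ell(X)=\ell(Y)\neq\infty$.

Duplicating worlds within a level has no effect on our two contractions.

**Fact 7.** *Let $h:M'\to M$ be a surjection between Grove models that preserves and reflects the order and the letters of $\xi$. Interpret $\star$ as $\Downarrow$, or, if both models are finite, as $\ominus$. Then $M',w\vDash\xi$ iff $M,h(w)\vDash\xi$.*

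## 4. Lexicographic Contraction and DPL

We first isolate the property of lexicographic contraction on which the lower bound rests.

**Definition 8.** An extensional operator $\star$ that maps $\mathfrak G$ into $\mathfrak G$ is *synchronising* if there are strictly increasing sequences $(a_k)_{k\in\mathbb N}$ and $(b_k)_{k\in\mathbb N}$ of natural numbers such that, whenever $\varphi$ is believed in $M\in\mathfrak G$:

- **(S1)** the change by $\varphi$ satisfies (DP1) and (DP2);
- **(S2)** if $w$ is strictly below all $\neg\varphi$-worlds and $w'$ is a $\neg\varphi$-world, then $w$ and $w'$ are tied in $\star(M,\varphi)$ iff $(\deg_\varphi(w),\deg_\varphi(w'))=(a_k,b_k)$ for some $k$.

Conditions (S1) and (S2) concern believed inputs only. The definition therefore also covers the variant of $\Downarrow$ that leaves the model unchanged when the input is not believed.

**Fact 9.** *The operators $\Downarrow$ and $\ominus$ are synchronising. So is every degree-based operator whose schedule has infinitely many ties.*

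In Sections 4.1 and 4.2, $\star$ is any synchronising operator and all models belong to $\mathfrak G$. The sentences we construct do not depend on $\star$.

### 4.1. Counting Spheres in DPL

A conditional belief refers only to the lowest level on which a formula occurs. A change gives access to the number $\#(X\mid Y)$ of $X$-levels strictly below level $\ell(Y)$. For a letter $c$, put
$$\mathsf{Count}(X,Y,c):=\big(c\prec(X\vee Y)\big)\wedge[\star\neg(X\vee Y)]\big((c\wedge\neg(X\vee Y))\approx Y\big).$$

**Proposition 10.** *$\mathsf{Count}(X,Y,c)$ holds iff $\ell(c)<\ell(X\vee Y)$, $\ell(Y)\neq\infty$, and $(\ell(c),\#(X\mid Y))=(a_k,b_k)$ for some $k$.*

In particular, two counts that pass this test with the same letter $c$ are equal. Two finite sets coincide when each has the size of their union, so we can also compare sets of levels. Fix a propositional formula $z$, which will serve as an end marker. For letters $c,d,m$ not occurring in $X,Y,z$, put
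$$\begin{aligned}\mathsf{Same}(X,Y):={}&\neg\big((d\vee m)\prec z\big)\wedge\mathsf{Count}(X\vee d,m,c)\\&\wedge\mathsf{Count}(Y\vee d,m,c)\wedge\mathsf{Count}(X\vee Y\vee d,m,c).\end{aligned}$$
The letter $d$ pads the counts up to one of the values $b_k$.

**Proposition 11.**

1. *If $\mathsf{Same}(X,Y)$ holds, then the $X$-levels and the $Y$-levels strictly below $\ell(z)$ coincide.*
2. *Suppose that these levels coincide and that there are at most $b_k$ of them. Suppose also that $a_k<\ell(X\vee Y\vee z)$ and that level $\ell(z)+b_k$ exists. Then $c,d,m$ can be interpreted so that $\mathsf{Same}(X,Y)$ holds.*

### 4.2. Queue Machines in DPL

A *queue machine* $Q$ has a finite set $\Gamma_1$ of states and a disjoint finite queue alphabet $\Gamma_2$. It starts in its initial state with an empty queue. It has one halting state, with no outgoing transitions. Every other state is of one of two kinds.

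- A *writing* state has a single transition, which appends a fixed symbol to the queue.
- A *reading* state has one transition for each symbol. It removes the first symbol of the queue and takes the corresponding transition.

We consider only machines whose run never reads from an empty queue, and whose queue is empty if they halt. Halting is $\Sigma^0_1$-hard for these machines, by the usual simulation of Turing machines (cf. [16]). The queue holds a configuration followed by an end marker. It is rotated once per simulated step, and emptied when the simulation stops.

Let $\Sigma$ consist of the transitions of $Q$ and two further symbols $\triangleright,\triangleleft$. Define maps $f_i,g_i:\Sigma\to\Gamma_i\cup\{\varepsilon\}$, for $i=1,2$, as follows.

| Symbol | $f_1$ | $g_1$ | $f_2$ | $g_2$ |
|---|---|---|---|---|
| $\triangleright$ | initial state | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
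| $s\to s'$, writing $\gamma$ | $s'$ | $s$ | $\gamma$ | $\varepsilon$ |
| $s\to s'$, reading $\gamma$ | $s'$ | $s$ | $\varepsilon$ | $\gamma$ |
| $\triangleleft$ | $\varepsilon$ | halting state | $\varepsilon$ | $\varepsilon$ |

A level may carry several symbols, so we work with *set-words*, that is, finite sequences of nonempty subsets of $\Sigma$. To apply one of the four maps to a set-word, take the image of each set, discard $\varepsilon$, and delete the sets that become empty.

A *solution* is a set-word $\mathbf S$ that consists of $u\geq1$ copies of $\{\triangleright\}$ followed by sets not containing $\triangleright$, and satisfies
$$f_1(\mathbf S)=g_1(\mathbf S),\qquad f_2(\mathbf S)=g_2(\mathbf S).$$

**Lemma 12.** *If there is a solution, then $Q$ halts. If $Q$ halts, there is a solution $\{e_1\}\cdots\{e_n\}$ with $u=1$ and $n\geq2$.*

We now describe solutions by a conditional sentence. Choose satisfiable and pairwise incompatible propositional formulas, called *sorts*:

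- one for each element of $\Sigma\cup\Gamma_1\cup\Gamma_2$, denoted by that element;
- three end markers $z,z_1,z_2$;
- a padding sort $o_\pi$ for each $\pi\in\{f_1,g_1,f_2,g_2\}$, and a blank sort $o$.

Let $R=\bigvee(\Sigma\setminus\{\triangleright\})$. For $\pi\in\{f_i,g_i\}$, let $X_\pi=z_i\vee o_\pi\vee\bigvee\Gamma_i$. Define
$$\mathsf{Start}:=(\triangleright\prec R)\wedge(R\prec z)\wedge\mathsf{Count}(\triangleright\vee d,R,c)\wedge\mathsf{Count}(\triangleright\vee d,z,c),$$
$$\mathsf{Match}_\pi:=(\top\prec X_\pi)\wedge[\star\neg X_\pi]\Big((z\approx z_i)\wedge\bigwedge_{\gamma\in\Gamma_i}\mathsf{Same}\big(\gamma,\textstyle\bigvee\pi^{-1}(\gamma)\big)\Big).$$
Here $\mathsf{Start}$ and each occurrence of $\mathsf{Same}$ use their own fresh auxiliary letters. Let $\theta_Q$ be the conjunction of $\mathsf{Start}$ and the four sentences $\mathsf{Match}_\pi$. It is a conditional sentence of depth two, computable from $Q$.

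The $\Sigma$-sorts below $z$ spell a set-word $\mathbf S$. The sentences $\mathsf{Match}_{f_i}$ and $\mathsf{Match}_{g_i}$ compare $f_i(\mathbf S)$ and $g_i(\mathbf S)$ with one and the same sequence, spelled by the $\Gamma_i$-sorts below $z_i$.

**Proposition 13.** *If $\theta_Q$ holds in some finite Grove model, then $Q$ halts. If $Q$ halts, then $\theta_Q$ holds in a finite linearly ordered model with at least two levels.*

### 4.3. Non-Axiomatisability

Proposition 13 yields our main result.

**Theorem 14.** *Let $\mathfrak C$ be any nonempty class of synchronising operators. The set of conditional sentences of depth at most two that are valid on $\mathfrak G$ for all operators in $\mathfrak C$ is $\Pi^0_1$-hard. For $\mathfrak C=\{\Downarrow\}$ and for $\mathfrak C=\{\ominus\}$, both this set and the whole logic are $\Pi^0_1$-complete.*

A logic of finite models can fail to be axiomatisable while the logic of all models is axiomatisable, as happens in first-order logic. For lexicographic contraction, admitting infinite models does not help. The operator can test whether an ordinal $\alpha$ differs from $1+\alpha$, and can thereby force a model to have finitely many levels.

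**Theorem 15.** *Let $\mathfrak M\supseteq\mathfrak G$ be any class of preference models. Then $Log(\mathfrak M,\Downarrow)$ is $\Pi^0_1$-hard, and hence not recursively enumerable. This remains true if all infinite degrees are identified in Definition 2.*

In particular, the axioms for lexicographic contraction in [12] are incomplete. They remain incomplete after adding any recursively enumerable set of sound axioms.

In Belief Change one usually takes the worlds to be all valuations of a finite vocabulary, and reads a conditional sentence as a *postulate* whose letters range over propositional formulas. Say that an operator *satisfies* the postulate if every instance holds in every total preorder on the valuations, for every finite vocabulary.

**Corollary 16.** *Let $\star$ be $\Downarrow$ or $\ominus$.*

1. *The set of postulates of depth at most two satisfied by $\star$ is $\Pi^0_1$-complete.*
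2. *The same holds for postulates of depth at most three that mention only plain beliefs.*
3. *No computable function of a false postulate bounds the number of levels needed to refute it.*

### 4.4. A Dichotomy for Degree-Based Operators

The reduction uses two successive changes and infinitely many ties. For Presburger-definable schedules, both are necessary.

**Theorem 17.** *Let $\star$ be a degree-based operator with a Presburger-definable schedule.*

1. *If the schedule has finitely many ties, then $Log(\mathfrak G,\star)$ is decidable.*
2. *If it has infinitely many ties, then $Log(\mathfrak G,\star)$ is $\Pi^0_1$-complete.*
3. *In both cases, validity on $\mathfrak G$ is decidable for formulas of depth at most one.*

For example, keep the tie $(0,0)$ of lexicographic contraction and break every other tie in favour of the $\neg\varphi$-worlds. After one step, this operator yields the same beliefs as $\Downarrow$. It still compares arbitrarily large degrees, yet its logic on $\mathfrak G$ is decidable.

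Revision operators occur on both sides of the dichotomy. Lexicographic revision has no ties. By contrast, fix $k\geq1$ and rank $(+,i)$ at $i$ and $(-,j)$ at $j+k$. This is a qualitative version of Spohn's conditionalisation [15] with firmness $k$, and its logic on $\mathfrak G$ is not recursively axiomatisable.

## 5. Related Work

The closest work is that of Souza [11] and of Souza, Vieira and Moreira [12]. We take from them the logic, the extension of lexicographic contraction to preference models, and the completeness question. The latter paper also argues that the operator has no PDL encoding. That excludes one technique for obtaining axioms, while Theorem 15 excludes every effective axiomatisation. It also shows that Souza's bound on chains cannot simply be removed.

Ramachandran, Nayak and Orgun [10] characterise lexicographic contraction using degrees of belief, and Booth and Chandler [13] characterise their ways of combining orders. These results single out an operator among others. They are compatible with ours, which concern deriving all the laws that the operator obeys.

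Liberatore [19] studies the complexity of computing the outcome of iterated revisions. Validity is a different problem, since it quantifies over all initial states. Sauerwald and Beierle [20] construct, for each Turing machine, a revision operator on ranking functions that simulates it through an unbounded sequence of revisions. Here the operator is a fixed one from the literature, and is applied at most twice in succession. Klumpp and Ribeiro [21] obtain uncomputability results for contraction over non-finitary base logics, whereas our inputs are propositional.

Non-axiomatisability is known for dynamic logics with iterated announcements [22] and with non-regular programs [23]. The sentences of Theorem 14 have no iteration construct and no nested beliefs, and they concern a single total preorder.

Two ingredients of our proofs are classical. Describing computations, and queues in particular, by equalities between homomorphic images of a word goes back to Post's correspondence problem and is developed in [17, 18]. The reduction of counting conditions on words to Presburger arithmetic through letter counts is used, for instance, in [24].

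## 6. Final Considerations

We have shown that the dynamic logic of lexicographic contraction has no recursive axiomatisation. This answers the completeness question of [12] negatively for that operator. On finite Grove models the obstacle appears exactly at the second contraction, and among Presburger-definable schedules it appears exactly when there are infinitely many ties.

The lower bounds require models of unbounded size. If the worlds are the valuations of one fixed finite vocabulary, there are only finitely many orders to check.

Two questions remain open. We have no matching upper bound for the logic of all well-founded models. Also, our decision procedure covers only finite Grove models, and we do not know whether it extends to partial or infinite initial orders.

## Appendix A. Proofs of the Results

### Proof of Fact 7

The map $h$ induces an order isomorphism between the levels of the two models. Under it, $X$-levels correspond for every propositional $X$ over the letters of $\xi$. For both operators, the new position of a world is determined by its side, its level, and which levels meet which side. So $h$ still preserves and reflects the order after a change by any input of $\xi$. The claim follows by induction on $\xi$. ∎

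### Proof of Fact 9

All the operators in question are extensional. In a Grove model, worlds on the same side are ordered as their degrees, so degree-based operators satisfy (S1). If $(i,j)$ and $(i',j')$ are ties of a schedule, then $i<i'$ iff $j<j'$. Infinitely many ties can therefore be listed as $(a_k,b_k)$ with both sequences strictly increasing, which gives (S2). This includes $\Downarrow$.

Each round of $\ominus$ removes from each side either nothing or exactly the lowest remaining worlds of that side. This gives (S1). A $\neg\varphi$-world of degree $j$ is removed in round $j$. A world on level $i$ that is strictly below all $\neg\varphi$-worlds has degree $i$ and is removed in round $i$. Hence (S2) holds with $a_k=b_k=k$. ∎

### Proof of Proposition 10

Both sides of the equivalence require $\ell(c)<\ell(X\vee Y)$ and $\ell(Y)\neq\infty$, so assume these. Then $\varphi=\neg(X\vee Y)$ is believed.

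Let $w$ be a lowest $c$-world and $w'$ a lowest $Y$-world. The world $w$ is strictly below all $\neg\varphi$-worlds, and is a lowest $(c\wedge\varphi)$-world. By (S1), after the change $w$ is still a lowest $(c\wedge\varphi)$-world and $w'$ is still a lowest $Y$-world. So the second conjunct of $\mathsf{Count}$ holds iff $w$ and $w'$ become tied. Their degrees are $\ell(c)$ and $\#(X\mid Y)$, and (S2) gives the claim. ∎

### Proof of Proposition 11

(1) The value $\ell(c)=a_k$ determines $k$, so the three counts are equal by Proposition 10. Strictly below $\ell(m)$, the set of $(X\vee Y\vee d)$-levels is the union of the set of $(X\vee d)$-levels and the set of $(Y\vee d)$-levels. These three finite sets have the same size and hence coincide. The first conjunct gives $\ell(z)\leq\ell(m)$ and excludes $d$-levels strictly below $\ell(z)$. The claim follows.

(2) Let $j\leq b_k$ be the number of the levels in question. Make

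- $c$ true exactly on level $a_k$;
- $d$ true exactly on the $b_k-j$ consecutive levels starting with $\ell(z)$;
- $m$ true exactly on level $\ell(z)+b_k-j$.

The first conjunct holds, all three counts equal $b_k$, and $\ell(c)=a_k<\ell(X\vee Y\vee d\vee m)$. Apply Proposition 10. ∎

### Proof of Lemma 12

Suppose that $Q$ halts. List its transitions in order between $\triangleright$ and $\triangleleft$. On this word, $f_1$ and $g_1$ both give the sequence of states. The maps $f_2$ and $g_2$ give the symbols written and the symbols read, which agree because the queue is empty at the end.

Conversely, let $\mathbf S$ be a solution with $u$ initial copies of $\{\triangleright\}$. Suppose that $Q$ has an infinite run $t_1,t_2,\dots$. We show by induction on $j$ that
$$\mathbf U_j=\{\triangleright\}^u\{t_1\}^u\cdots\{t_j\}^u$$
is a prefix of $\mathbf S$. Since $\mathbf S$ is finite, this is a contradiction.

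The case $j=0$ is immediate. Let $\mathbf S=\mathbf U_j\mathbf V$, and let $s$ and $\gamma_1\cdots\gamma_r$ be the state and the queue after $j$ steps. Then
$$f_1(\mathbf U_j)=g_1(\mathbf U_j)\{s\}^u,\qquad f_2(\mathbf U_j)=g_2(\mathbf U_j)\{\gamma_1\}^u\cdots\{\gamma_r\}^u.$$
Hence $g_1(\mathbf V)$ begins with $\{s\}^u$. The map $g_1$ erases only $\triangleright$, which does not occur in $\mathbf V$. So $\mathbf V$ has at least $u$ sets, and its first $u$ sets contain only transitions out of $s$.

If $s$ is a writing state, these sets all equal $\{t_{j+1}\}$. If $s$ is a reading state, then $r\geq1$ and $g_2(\mathbf V)$ begins with $\{\gamma_1\}^u$. No transition out of $s$ is erased by $g_2$. So each of the first $u$ sets contains only the transition that reads $\gamma_1$, which is $t_{j+1}$. ∎

### Proof of Proposition 13

*From a model to a solution.* Let $M\vDash\theta_Q$. The sentences $\mathsf{Match}_\pi$ imply that $z,z_1,z_2$ all occur in $M$. For each level strictly below $\ell(z)$, take the set of $\Sigma$-sorts occurring on it. Let $\mathbf S$ be the sequence of the nonempty sets so obtained, from the bottom up. Define $\mathbf V_i$ in the same way from the $\Gamma_i$-sorts strictly below $\ell(z_i)$.

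By $\mathsf{Start}$ and Proposition 10, we have $\ell(\triangleright)<\ell(R)<\ell(z)$ and
$$\#(\triangleright\vee d\mid R)=\#(\triangleright\vee d\mid z).$$
So no level $j$ with $\ell(R)\leq j<\ell(z)$ is a $\triangleright$-level. Thus $\mathbf S$ consists of one or more copies of $\{\triangleright\}$ followed by sets not containing $\triangleright$.

Let $\pi\in\{f_i,g_i\}$ and $M_\pi=\star(M,\neg X_\pi)$. The input is believed, by the first conjunct of $\mathsf{Match}_\pi$. The worlds with sorts in $\Sigma\cup\{z\}$ lie on one side, and those with sorts in $\Gamma_i\cup\{z_i\}$ lie on the other. The sequence $\mathbf S$ depends only on the order among the former, and $\mathbf V_i$ only on the order among the latter. By (S1), reading them off $M_\pi$ gives the same two sequences.

In $M_\pi$ we have $\ell(z)=\ell(z_i)$. By Proposition 11(1), a level strictly below this one carries $\gamma\in\Gamma_i$ iff it carries some $e\in\Sigma$ with $\pi(e)=\gamma$. Hence $\pi(\mathbf S)=\mathbf V_i$. It follows that $f_i(\mathbf S)=g_i(\mathbf S)$ for $i=1,2$, and $Q$ halts by Lemma 12.

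*From a halting run to a model.* Take $\mathbf e=e_1\cdots e_n$ from Lemma 12. Choose $k$ with $b_k\geq n$, and then $h$ with $a_h\geq a_k+b_k$. We build a model $M$ with one world on each level.

The *lower part* of $M$ consists of the levels $0,\dots,a_{h+n+1}+b_k$. Level $a_{h+j}$ has sort $e_j$ for $1\leq j\leq n$, level $a_{h+n+1}$ has sort $z$, and the other levels are blank.

Above the lower part, for $i=1,2$ in turn, place a chain $y_1<\dots<y_{r+1}$ whose sorts spell the word $f_i(\mathbf e)=g_i(\mathbf e)$ followed by $z_i$. For $\pi\in\{f_i,g_i\}$, let $j_1<\dots<j_r$ be the positions of $\mathbf e$ not erased by $\pi$, and put $j_{r+1}=n+1$. Insert worlds of sort $o_\pi$ immediately below each $y_t$, so that exactly $b_{h+j_t}$ worlds satisfying $X_\pi$ lie strictly below $y_t$. This is possible because these numbers increase strictly with $t$. The insertions for different maps do not interfere, since $o_\pi$ is incompatible with $X_{\pi'}$ for $\pi'\neq\pi$.

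Fix $\pi$. The lower part is strictly below all $X_\pi$-worlds, so $\top\prec X_\pi$ holds. By (S2), in $M_\pi=\star(M,\neg X_\pi)$ the world $y_t$ is tied with the world that had level $a_{h+j_t}$. Thus $z\approx z_i$ holds in $M_\pi$. Moreover, for each $\gamma\in\Gamma_i$, the $\gamma$-levels of $M_\pi$ are exactly its $\bigvee\pi^{-1}(\gamma)$-levels, and there are at most $n\leq b_k$ of them.

By (S1), the lower part remains a strict chain in $M_\pi$. So these levels and the level of $z$ all have numbers at least $a_{h+1}>a_k$, and there are at least $b_k$ levels above that of $z$. Proposition 11(2), applied in $M_\pi$, now interprets the auxiliary letters of each occurrence of $\mathsf{Same}$. Different occurrences use different letters and $\star$ is extensional. These choices therefore affect neither one another nor the orders of the models $M_\pi$. Hence every $\mathsf{Match}_\pi$ holds in $M$.

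For $\mathsf{Start}$, make its letter $c$ true exactly on level $a_k$ of $M$, and its letter $d$ exactly on the next $b_k-1$ levels. All these levels lie below the unique $\triangleright$-level $a_{h+1}$. We have $\ell(\triangleright)<\ell(R)<\ell(z)$ because $n\geq2$, and both counts equal $b_k$. By Proposition 10, $\mathsf{Start}$ holds. ∎

### Proof of Theorem 14

By Proposition 13, for every synchronising operator, $\neg\theta_Q$ is valid on $\mathfrak G$ iff $Q$ does not halt. The sentence is the same for all operators, which gives hardness for every nonempty $\mathfrak C$.

The operators $\Downarrow$ and $\ominus$ are synchronising by Fact 9, and they are computable on finite models. Finite countermodels can therefore be enumerated, which gives membership in $\Pi^0_1$. ∎

### Proof of Theorem 15

Take letters $r,r',t$ not occurring in $\theta_Q$, and let $\mathsf{Fin}$ be the conjunction of:

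1. $A[<]\neg t$;
2. $r\approx\neg r$;
3. $A\big(r'\leftrightarrow(r\wedge\neg[<]\bot)\big)$;
4. $[\Downarrow r]\big((t\wedge r')\approx(t\wedge\neg r)\big)$;
5. $[\Downarrow r']\big((t\wedge r')\prec(t\wedge\neg r)\big)$.

*Every Grove model of $\mathsf{Fin}$ has finitely many levels.* By (4), both $t\wedge r'$ and $t\wedge\neg r$ occur. By (1), there is a top level and all $t$-worlds lie on it. By (3), it is not level $0$.

Let $\alpha,\alpha',\beta$ be the order types of the sets of $r$-levels, $r'$-levels and $\neg r$-levels strictly below the top. By (2), level $0$ is both an $r$-level and a $\neg r$-level. Together with (3), this shows that $\alpha=1+\alpha'$ and that the $\neg r'$-levels are exactly the $\neg r$-levels.

Now (4) says that $\alpha=\beta$, and (5) says that $\alpha'<\beta$. Thus $\alpha'<1+\alpha'$, so $\alpha'$, $\alpha$ and $\beta$ are finite. If infinite degrees are identified, then (5) directly makes $\alpha'$ finite, and (4) then makes $\beta$ finite. Every level is an $r$-level or a $\neg r$-level, which proves the claim.

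We now show that $[\Downarrow\top](\mathsf{Fin}\wedge\theta_Q)$ is satisfiable in $\mathfrak M$ iff $Q$ halts.

Suppose that it holds in $M$. Then $\Downarrow(M,\top)$ is a Grove model of $\mathsf{Fin}\wedge\theta_Q$, so it has finitely many levels. Identify the worlds that are tied and agree on the letters of $\theta_Q$. By Fact 7, the result is a finite Grove model of $\theta_Q$. So $Q$ halts by Proposition 13.

Suppose that $Q$ halts. Take the model of Proposition 13, with $N\geq2$ levels, and replace each world by two tied copies. Make $r$ true in exactly one copy of each world, interpret $r'$ by (3), and make $t$ true exactly on the top level. Then $\theta_Q$ holds by Fact 7. Also $\mathsf{Fin}$ holds, with $\alpha=\beta=N-1$ and $\alpha'=N-2$. This model belongs to $\mathfrak G\subseteq\mathfrak M$ and is unchanged by contraction by $\top$. ∎

### Proof of Corollary 16

(1) By Theorem 14, it suffices to show that $\star$ satisfies a postulate iff the corresponding sentence is valid on $\mathfrak G$. By extensionality, evaluating an instance amounts to evaluating the sentence under another valuation. So a valid sentence gives a satisfied postulate.

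Conversely, let $M\in\mathfrak G$ refute the sentence. Choose a finite vocabulary and a surjection from its valuations onto $W$, and pull back the order of $M$. Replace each letter $p$ of the sentence by a formula defining the preimage of $v(p)$. By Fact 7, this instance fails.

(2) For both operators, the $\chi$-worlds on level $0$ of $\star(M,\neg\chi)$ are exactly the lowest $\chi$-worlds of $M$. So $B(\psi\mid\chi)$ is equivalent to $[\star\neg\chi]B(\chi\to\psi)$. This replacement adds one to the depth.

(3) By Fact 7, a countermodel needs at most one world on each level for each valuation of the letters of the sentence. A computable bound on the number of levels would therefore make validity decidable. ∎

### Proof of Theorem 17

Part (2) follows from Fact 9 and Theorem 14. The upper bound holds because a Presburger-definable schedule is decidable, so that finite countermodels can be enumerated.

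For (1) and (3), we reduce the satisfiability of a formula $\xi$ in $\mathfrak G$ to the first-order theory of $(\mathbb N,+,\leq)$, which is decidable by Presburger's theorem. For a sequence $\sigma$ of inputs, let $M_\sigma$ be the result of applying them to $M$ in order.

*Step 1: naming subformulas.* To each occurrence of a subformula $\psi$ of $\xi$, assign a propositional formula $\psi^\circ$ as follows. The assignment fixes letters and commutes with the Boolean connectives, and $([\star\varphi]\psi)^\circ=\psi^\circ$. An occurrence of $\Box\psi$, with $\Box\in\{A,[\leq],[<]\}$, receives its own fresh letter $r$. For this letter we impose the condition
$$[\![r]\!]=[\![\Box\psi^\circ]\!]\quad\text{in }M_\sigma,\tag{$*$}$$
where $\sigma$ lists, from the outside in, the inputs of the dynamic modalities above the occurrence.

The fresh letters occur in no input, so in any model they can be interpreted to satisfy all conditions $(*)$. When the conditions hold, an induction shows that each $\psi^\circ$ has the same extension as $\psi$ in the corresponding $M_\sigma$. Hence $\xi$ is satisfiable iff some $M\in\mathfrak G$ satisfies all conditions $(*)$ and has a $\xi^\circ$-world.

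*Step 2: addresses.* A *type* is a valuation of the finitely many letters now in use. We identify propositional formulas with sets of types. Worlds of the same type are on the same side of every input, so they are ordered alike in all $M_\sigma$.

Let $n_t$ be the number of $t$-levels. For $i<n_t$, the *address* $(t,i)$ stands for the $t$-worlds with exactly $i$ $t$-levels strictly below them. We add an address $\infty$ above all worlds. Let $D^X_\sigma(a)$ be the number of $X$-levels of $M_\sigma$ strictly below the address $a$. Then $(t,i)$ is strictly below $a$ in $M_\sigma$ iff $i<D^{t}_\sigma(a)$.

Let $t,t'$ range over the types that occur in $M$. For $\Box=[<]$, condition $(*)$ says that in $M_\sigma$:

- if $t\vDash r$, then no $t'\nvDash\psi^\circ$ has $(t',0)$ strictly below $(t,n_t-1)$;
- if $t\nvDash r$, then some $t'\nvDash\psi^\circ$ has $(t',0)$ strictly below $(t,0)$.

For $[\leq]$, replace "strictly below" by "not strictly above". For $A$, omit the comparison of addresses. Thus the requirement of Step 1 is a Presburger condition on the numbers $n_t$ and on finitely many values $D^t_\sigma(a)$, with $t$ a single type.

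*Step 3: defining the counts.* Regard $M$ as a word over the alphabet $\Lambda$ of nonempty sets of types, with one symbol per level. Let $\Pi\subseteq\mathbb N^\Lambda$ be the set of symbol-count vectors of its prefixes, and let $\mathbf x_\infty$ be the vector of the whole word. Call a relation *tame* if it is defined, uniformly in $M$, by a formula
$$\exists\mathbf x_1,\dots,\mathbf x_m\in\Pi\quad\beta(\mathbf x_1,\dots,\mathbf x_m,\mathbf x_\infty,\bar y)$$
with $\beta$ a Presburger formula. A function is tame if its graph is. The type of an address ranges over a finite set and is handled by cases.

Tame relations are effectively closed under conjunction, disjunction and existential quantification. Hence any Presburger condition on the values of tame functions is tame, and tame functions are closed under composition and under definition by such cases. We show by induction on $\sigma$ that the required functions $D^X_\sigma$ are effectively tame.

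For the empty sequence $\varepsilon$, put $|\mathbf x|_X=\sum_{L\cap X\neq\emptyset}\mathbf x_L$. Then $D^X_\varepsilon(\infty)=|\mathbf x_\infty|_X$, and in particular $n_t=|\mathbf x_\infty|_t$. Also, $D^X_\varepsilon(t,i)=y$ iff there are $\mathbf x,\mathbf x'\in\Pi$ such that $\mathbf x'-\mathbf x$ is the unit vector of a symbol containing $t$, $|\mathbf x|_t=i$, and $|\mathbf x|_X=y$.

Now suppose that all functions $D^Y_\sigma$ are tame, and consider $\sigma\varphi$. Let $p=D^\varphi_\sigma(\infty)$ and $q=D^{\neg\varphi}_\sigma(\infty)$. For $i\leq p$, let $F^+(i)$ be the number of $(X\wedge\varphi)$-levels among the lowest $i$ $\varphi$-levels of $M_\sigma$. Then $F^+(i)=D^{X\wedge\varphi}_\sigma(e)$, where $e=\infty$ if $i=p$, and otherwise $e$ is any address of $\varphi$-worlds with $D^\varphi_\sigma(e)=i$. So $F^+$ is tame. The same holds for the function $F^-$ defined from $\neg\varphi$.

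Given an address $a$, let $i$ and $j$ be the numbers of $\varphi$-levels and of $\neg\varphi$-levels strictly below $a$ in $M_{\sigma\varphi}$. They are determined as follows.

- If $a=\infty$, then $(i,j)=(p,q)$.
- If $a$ consists of $\varphi$-worlds, then $i=D^\varphi_\sigma(a)$, and $j$ is the least number such that $j=q$ or $(+,i)\sqsubseteq(-,j)$.
- The case of $\neg\varphi$-worlds is symmetric.

Since the schedule is Presburger-definable, $i$ and $j$ are tame functions of $a$. Levels from the two sides are merged exactly at the ties, so
$$D^X_{\sigma\varphi}(a)=F^+(i)+F^-(j)-\sum_{\substack{(i',j')\text{ a tie}\\ i'<i,\ j'<j}}\Delta F^+(i')\,\Delta F^-(j'),$$
where $\Delta F(k)=F(k+1)-F(k)\in\{0,1\}$.

If there are finitely many ties, the sum has a bounded number of terms, each a product of two values in $\{0,1\}$. Then $D^X_{\sigma\varphi}$ is tame, which completes the induction for (1).

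For (3), the sequences have length at most one, and at length one Step 2 needs only the case where $X$ is a single type. In that case $F^+$ or $F^-$ is identically zero, so the sum vanishes however many ties there are.

*Step 4: eliminating the model.* The requirement of Step 1 is now a tame sentence. Finitely many vectors are the count vectors of prefixes of a single word with total vector $\mathbf x_\infty$ iff they are pairwise comparable in the componentwise order and are all at most $\mathbf x_\infty$. Indeed, such a word is obtained by concatenating words that realise the successive differences. Moreover, every nonempty word over $\Lambda$ describes a model in $\mathfrak G$.

Replace the conditions $\mathbf x_1,\dots,\mathbf x_m\in\Pi$ by these order conditions, and quantify existentially over $\mathbf x_\infty\neq\mathbf 0$. The result is a Presburger sentence, computable from $\xi$, which is true iff $\xi$ is satisfiable in $\mathfrak G$. ∎
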